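# A short convergence proof of the two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng and Vong proved that the two-step modulus-based matrix splitting method for horizontal linear complementarity problems converges when the system matrices are $H_+$-matrices whose entries satisfy a sign and size condition, the splittings are $H$-compatible, and the parameter matrix exceeds an explicit lower bound. We give a short, self-contained proof under the same hypotheses. A scalar identity and an estimate in a single row show that each half-step is a contraction. The proof needs no bound for an inverse matrix, no $M$-matrix theory, no spectral radius and no case distinction. Unique solvability becomes a conclusion instead of an assumption.

**Keywords** Horizontal linear complementarity problem · Modulus-based method · $H_+$-matrix · Contraction

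## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge 0,\qquad z^Tr=0. \tag{1}$$

The choice $B=I$ gives the linear complementarity problem (LCP).

Modulus-based matrix splitting methods for the LCP are due to Bai [1], and their two-step form to Zhang [9]. Mezzadri and Galligani [5] carried the one-step method over to the HLCP, and its convergence domain was enlarged in [10]. Zheng and Vong [11] then introduced the two-step method for the HLCP. Their main result, [11, Theorem 1], is the subject of this paper. Their proof majorizes the error by a product of nonnegative matrices and bounds the spectral radius of that product. It relies on the inequality $|P^{-1}|\le\langle P\rangle^{-1}$ for $H$-matrices [2], on a norm bound of Hu [3], and on two passes through a case distinction for the parameter matrix.

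Our aim is to prove the same theorem directly. The key observation is that the sign condition lets the identity $a+b-|a-b|=2\min\{a,b\}$ act on the two comparison matrices, on and off the diagonal at once. After that, it suffices to inspect one row of the iteration.

The remaining tools are classical. Inspecting a row in which a vector attains its norm is the usual proof that a strictly diagonally dominant matrix is nonsingular, and it also yields the bounds of Varah [8] and Hu [3]. Weighted maximum norm contractions are used for projected splittings of the LCP in, for example, [7]. Unique solvability under dominance conditions is also known; see [6] for the HLCP and [4, Theorem 3.2] for absolute value equations. The contribution here is the shorter route to the theorem of [11].

Section 2 recalls the method. Section 3 gives the proof, and then treats the accelerated overrelaxation (AOR) theorem of [11] with the same lemma. Section 4 contains three examples, and Section 5 concludes.

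Throughout, inequalities, absolute values and minima are entrywise, and $e=(1,\dots,1)^T$. We write $A=D_A-L_A-U_A=D_A-C_A$, where $D_A$, $-L_A$ and $-U_A$ are the diagonal, strictly lower and strictly upper parts of $A$. The comparison matrix is $\langle A\rangle=|D_A|-|C_A|$. Thus $A$ is strictly diagonally dominant (s.d.d.) when $\langle A\rangle e>0$. An $H_+$-matrix is a matrix $A$ with positive diagonal for which $\langle A\rangle^{-1}$ exists and is nonnegative. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$. The spectral radius is denoted by $\rho(\cdot)$. For a vector $d>0$, we put $\|x\|_d=\max_j|x_j|/d_j$.

## 2 Two-step method

Fix $\gamma>0$ and a positive diagonal matrix $\Omega=(\omega_{jj})$. The formulas

$$z=\tfrac1\gamma(|x|+x),\qquad r=\tfrac1\gamma\Omega(|x|-x) \tag{2}$$

define a continuous bijection from $\mathbb R^n$ onto the pairs with $z,r\ge0$ and $z^Tr=0$. Its inverse is $x=\frac\gamma2(z-\Omega^{-1}r)$. Substituting (2) into (1) shows, as in [5], that the solutions of the HLCP correspond one-to-one to those of

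$$(A+B\Omega)x=(B\Omega-A)|x|-\gamma q. \tag{3}$$

For $s=1,2$, take splittings $A=M_{A_s}-N_{A_s}$ and $B=M_{B_s}-N_{B_s}$, and set

$$P_s=M_{A_s}+M_{B_s}\Omega,\qquad Q_s=N_{A_s}+N_{B_s}\Omega .$$

Then $P_s-Q_s=A+B\Omega$.

**Method 1** [11] Starting from $x^{(0)}\in\mathbb R^n$, for $k=0,1,2,\dots$ solve

$$\begin{cases}P_1x^{(k+\frac12)}=Q_1x^{(k)}+(B\Omega-A)|x^{(k)}|-\gamma q,\\[2pt] P_2x^{(k+1)}=Q_2x^{(k+\frac12)}+(B\Omega-A)|x^{(k+\frac12)}|-\gamma q,\end{cases} \tag{4}$$

and obtain $(z^{(k+1)},r^{(k+1)})$ from $x^{(k+1)}$ by (2).

The two-step modulus-based AOR (TMAOR) method is the case

$$M_{X_1}=\tfrac1\alpha(D_X-\beta L_X),\qquad M_{X_2}=\tfrac1\alpha(D_X-\beta U_X),\qquad X=A,B. \tag{5}$$

## 3 Convergence analysis

We need one lemma.

**Lemma 1** *Suppose that a vector $d>0$ satisfies*

$$\big(\langle P_s\rangle-|Q_s|-|A-B\Omega|\big)d>0,\qquad s=1,2. \tag{6}$$

*Then $P_1$ and $P_2$ are nonsingular, (3) has exactly one solution $x^*$, and for every $x^{(0)}$*

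$$\|x^{(k)}-x^*\|_d\le(\theta_1\theta_2)^k\|x^{(0)}-x^*\|_d,\quad\text{where}\quad \theta_s=\max_i\frac{\big((|Q_s|+|A-B\Omega|)d\big)_i}{(\langle P_s\rangle d)_i}<1. \tag{7}$$

*Hence the HLCP has exactly one solution, and Method 1 converges to it.*

*Proof* Fix $s$, and put $f=\langle P_s\rangle d$ and $g=(|Q_s|+|A-B\Omega|)d$. By (6), $f>g\ge0$, so $\theta_s<1$. Given $v\in\mathbb R^n$, choose $i$ with $|v_i|=\|v\|_d\,d_i$. Since $|v_j|\le\|v\|_d\,d_j$ for all $j$, the triangle inequality gives

$$f_i\|v\|_d\le|(P_sv)_i|. \tag{8}$$

In particular $P_s$ is nonsingular, so the $s$th line of (4) defines a map $T_s:\mathbb R^n\to\mathbb R^n$. Taking $v=T_s(x)-T_s(y)$ in (8) and using $\big||x|-|y|\big|\le|x-y|$, we get

$$f_i\|v\|_d\le\Big|\big(Q_s(x-y)+(B\Omega-A)(|x|-|y|)\big)_i\Big|\le g_i\|x-y\|_d .$$

Thus $T_s$ is a contraction with factor $\theta_s$, and it has exactly one fixed point by Banach's theorem. For either $s$, the fixed points of $T_s$ are the solutions of (3). So both maps fix the same point $x^*$, and (7) follows. The last assertion follows from (2). □

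The next statement is [11, Theorem 1], without the standing assumption made there that the HLCP is uniquely solvable.

**Theorem 1** *Let $A,B\in\mathbb R^{n\times n}$ be $H_+$-matrices, and let $\Omega$ and $D$ be positive diagonal matrices such that $\langle A\rangle D$ is s.d.d. Suppose that*

(I) *the splittings $A=M_{A_s}-N_{A_s}$ and $B=M_{B_s}-N_{B_s}$, $s=1,2$, are $H$-compatible;*

(II) *$|b_{ij}|\omega_{jj}\le|a_{ij}|$ whenever $i\ne j$, and $\operatorname{sign}(b_{ij})=\operatorname{sign}(a_{ij})$ whenever $b_{ij}\neq0$;*

*and that*

$$\Omega e>D_B^{-1}D_Ae-D_B^{-1}D^{-1}\langle A\rangle De. \tag{9}$$

*Then the HLCP has exactly one solution $(z^*,r^*)$. For every $x^{(0)}\in\mathbb R^n$, Method 1 is well defined and $(z^{(k)},r^{(k)})\to(z^*,r^*)$. Moreover, (7) holds with $d=De$.*

*Proof* We check (6) for $d=De$. In each splitting $M-N$ of (I), we have $m_{ii}-n_{ii}=|m_{ii}|-|n_{ii}|>0$, which forces $m_{ii}>0$. So the diagonals of $M_{A_s}$ and $M_{B_s}\Omega$ add without cancellation, and the triangle inequality gives

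$$\langle P_s\rangle-|Q_s|\ \ge\ \langle M_{A_s}\rangle-|N_{A_s}|+\big(\langle M_{B_s}\rangle-|N_{B_s}|\big)\Omega\ =\ \langle A\rangle+\langle B\Omega\rangle .$$

Corresponding entries of $A$ and $B\Omega$ never have opposite signs, so $|A-B\Omega|=|\langle A\rangle-\langle B\Omega\rangle|$. The identity $a+b-|a-b|=2\min\{a,b\}$ now yields

$$\langle P_s\rangle-|Q_s|-|A-B\Omega|\ \ge\ 2W,\qquad W:=\min\{\langle A\rangle,\langle B\Omega\rangle\}. \tag{10}$$

By (II), the off-diagonal part of $W$ is $-|C_A|$. Therefore

$$Wd=\min\{\langle A\rangle d,\ (D_B\Omega-|C_A|)d\}.$$

The first vector is positive because $\langle A\rangle D$ is s.d.d. Positivity of the second is (9) multiplied on the left by $DD_B$. Hence (6) holds, and Lemma 1 applies. □

*Remark 1* The left-hand side of (6) and the quotient in (7) also occur in [11], but most of the steps around them are no longer needed.

- The preliminary proof that $P_s$ is an $H$-matrix drops out, since $f>g\ge0$ already gives nonsingularity.
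- The inverse bound, Hu's bound, the majorizing matrices and the spectral radius of their product are all replaced by (8).
- The separate cases $\Omega e\ge D_B^{-1}D_Ae$ and $\Omega e<D_B^{-1}D_Ae$ are replaced by (10). This also covers matrices $\Omega$ for which different rows fall under different cases.

To obtain (10), we used only (I), the positive diagonals and the absence of opposite signs. We have therefore also proved the following statement, in which $A$ and $B\Omega$ play symmetric roles.

**Corollary 1** *Let $A$ and $B$ have positive diagonals, let $a_{ij}b_{ij}\ge0$ for all $i,j$, and assume (I). If $\min\{\langle A\rangle,\langle B\Omega\rangle\}\,d>0$ for some $d>0$, then the conclusions of Lemma 1 hold.*

We turn to the TMAOR method, whose splittings need not be $H$-compatible. The following result contains [11, Theorem 2]. The matrix computation is the one made there, and it does not require the sign condition.

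**Theorem 2** *Let $A$ be an $H_+$-matrix and let $B$ have positive diagonal. Let $\Omega\ge D_AD_B^{-1}$ be diagonal, with $|b_{ij}|\omega_{jj}\le|a_{ij}|$ for $i\ne j$. Put $J=(D_A+D_B\Omega)^{-1}(D_B\Omega+|C_A|)$. If $0<\beta\le\alpha<1/\rho(J)$, then the HLCP has exactly one solution, and the TMAOR method converges to it for every $x^{(0)}\in\mathbb R^n$.*

*Proof* Put $S=A+B\Omega$ and $\mu=\max\{1,\alpha\}$. By (5),

$$\alpha P_1=D_S-\beta L_S,\qquad \alpha Q_1=(1-\alpha)D_S+(\alpha-\beta)L_S+\alpha U_S,$$

and the same holds for $s=2$ with $L_S$ and $U_S$ exchanged. So $\langle P_s\rangle-|Q_s|=(\frac2\mu-1)D_S-|C_S|$. The assumptions on $\Omega$ give

$$|A-B\Omega|=D_B\Omega-D_A+|C_A-C_B\Omega|,\qquad |C_S|+|C_A-C_B\Omega|=2|C_A|,$$

the second by $|a+b|+|a-b|=2\max\{|a|,|b|\}$. Hence

$$\langle P_s\rangle-|Q_s|-|A-B\Omega|=\tfrac2\mu D_S(I-\mu J).$$

The vector $u=\langle A\rangle^{-1}e$ is positive, and $(I-J)u=D_S^{-1}e>0$. As $J\ge0$, its norm induced by $\|\cdot\|_u$ is less than $1$, so $\rho(J)<1$. Together with $\alpha\rho(J)<1$, this gives $\rho(\mu J)<1$. Then $d=\sum_{k\ge0}(\mu J)^ke$ is positive and $(I-\mu J)d=e$. Thus (6) holds, and Lemma 1 applies. □

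*Remark 2* Each half-step is a contraction on its own. Theorems 1 and 2 and Corollary 1 therefore also give convergence of the one-step method of [5] under the same hypotheses.

## 4 Examples

The following examples illustrate the rate and the hypotheses. All of them can be checked by hand.

*Example 1* Consider the following instance of [11, Example 1]. On an $m\times m$ grid in lexicographic order, $A$ and $B$ have diagonal entries $8$. The matrix $A$ has an entry $-1$ for each grid neighbour, and $B$ has an entry $-1$ for each horizontal neighbour. Take $\Omega=I$, $d=e$, and $\alpha=\beta=1$ in (5).

In the notation of the proof of Lemma 1, $f_i\ge16-3$ and $g_i\le3+2$. So $\theta_1,\theta_2\le5/13$, and $13$ iterations reduce $\|x^{(k)}-x^*\|_\infty$ by a factor of at least $10^{10}$, for every $m$. For comparison, [11, Table 3] reports $12$, $12$ and $13$ iterations for $m=128$, $256$ and $512$ at tolerance $10^{-10}$.

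*Example 2* The strict inequality in (9) cannot be replaced by $\ge$. For $0<t<1$, take

$$A=\begin{pmatrix}1&-t\\-t&1\end{pmatrix},\qquad B=D=M_{A_s}=M_{B_s}=I,\qquad\Omega=tI,\qquad\gamma=1,\qquad q=-4(1-t)e.$$

Then (9) holds with equality, and all other hypotheses of Theorem 1 are satisfied. Each half-step exchanges $(3,1)^T$ and $(1,3)^T$. Starting from $x^{(0)}=(3,1)^T$, we get $z^{(k)}=(6,2)^T$ and $r^{(k)}=0$ for all $k\ge1$, which is not a solution.

*Example 3* The $H_+$-property alone does not give the uniqueness asserted in Theorem 1. For the $H_+$-matrices

$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=A^T,$$

and $q=(-1,1)^T$, both $z=(1,0)^T$, $r=(0,1)^T$ and $z=(0,1)^T$, $r=(1,0)^T$ solve (1).

## 5 Conclusions

The hypotheses of the convergence theorem of Zheng and Vong imply that the entrywise minimum of $\langle A\rangle$ and $\langle B\Omega\rangle$ maps a positive vector to a positive vector. For $H$-compatible splittings and matrices without opposite signs, this makes each half-step a contraction. Well-definedness of the method, unique solvability and an explicit linear rate then follow together. The same lemma gives their AOR theorem.
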